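# THE MINIMUM DEPENDENT SET PROBLEM FOR MINOR-CLOSED CLASSES OF GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal G$ be a class of graphs. An edge set of a graph $G$ is *dependent* if its endnodes induce a graph outside $\mathcal G$. Dependent sets give an integer programming formulation, in edge variables only, for finding an induced subgraph in $\mathcal G$ of maximum edge weight. Cornaz and Mahjoub showed how to find a minimum weight dependent set when $\mathcal G$ is the class of bipartite graphs. We show that, for nonnegative rational weights, this can be done in polynomial time for every fixed minor-closed class, and more generally for every fixed class defined by finitely many forbidden subdivisions. The linear relaxation of the formulation is therefore solvable in polynomial time for all these classes. The result follows from an algorithm that finds, for fixed $k$, a minimum weight edge set whose endnodes contain $k$ disjoint paths with prescribed ends. This extends the recent solution of the min-sum disjoint paths problem to a nonadditive cost.

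**Key words.** induced subgraph, edge weight, dependent set, graph minor, disjoint paths, separation algorithm

**AMS subject classifications.** 05C83, 05C85, 90C27, 90C57

## 1. Introduction

Let $\mathcal G$ be a class of graphs closed under taking induced subgraphs, and let $G=(V,E)$ be a graph with nonnegative rational edge weights $w$. The *maximum induced $\mathcal G$-subgraph problem* asks for an induced subgraph of $G$ that belongs to $\mathcal G$ and has maximum edge weight. For $F\subseteq E$, let $V(F)$ be the set of endnodes of its edges. Call $F$ *dependent* if $G[V(F)]\notin\mathcal G$. The problem can be formulated with 0-1 edge variables and one inequality $x(F)\le |F|-1$ for each dependent set. Separating these inequalities leads to the *minimum dependent set problem*: find a dependent set of minimum weight.

Cornaz and Mahjoub [5] introduced this formulation for bipartite graphs and reduced the minimum dependent set problem to a shortest odd circuit problem. They pointed to forests and acyclic digraphs as further cases. In all three cases the obstruction is a single cycle. Here we allow subdivisions of arbitrary fixed graphs.

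**Theorem 1.1.** *Let $\mathcal G$ be a fixed minor-closed class or, more generally, the class of graphs containing no subdivision of a member of a fixed finite family. Then the minimum dependent set problem for $\mathcal G$ with nonnegative rational weights can be solved in polynomial time.*

This covers planar graphs, graphs embeddable in a fixed surface, and graphs of tree-width at most a fixed number.

Already for planar graphs, a new difficulty appears. Take a Möbius ladder with $m\ge3$ rungs, and give weight 1 to the rungs and weight 2 to the other edges. The graph is nonplanar and all its proper induced subgraphs are planar. Hence the unique minimum dependent set consists of all the rungs. Thus arbitrarily many edges of an optimal solution may each pay for two different paths of a Kuratowski subdivision. The paths have to be disjoint, but they also gain from running next to each other. Our main algorithm handles both effects.

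**Theorem 1.2.** *For every fixed $k$, the following problem can be solved in polynomial time. The input is an undirected graph with nonnegative rational prices on its nodes and edges, and $k$ pairs of nodes. Buying an edge buys both its endnodes. Find a cheapest purchase such that the bought nodes induce a graph containing $k$ node-disjoint paths joining the given pairs.*

When only nodes are worth buying, this is the min-sum disjoint paths problem. Björklund and Husfeldt [2] gave a randomized polynomial algorithm for two paths and unit lengths. Zhao and Xiao [16] recently solved the problem for every fixed $k$. Their theorem gives a 2-approximation for the problems of Theorems 1.1 and 1.2, by charging each node the price of the cheapest item containing it. Theorem 1.2 gives the exact optimum, and its proof does not use their theorem. The requirement that jointly bought nodes be adjacent is essential: without it, the problem is NP-hard for $k=1$ (Proposition 5.2).

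Our algorithm is a dynamic program over node sets defined by distances from boundedly many nodes. Such regions, together with a bound obtained from grids and the unique linkage theorem, are also the basis of [16]. Distances from guessed nodes were used earlier for disjoint shortest paths [1], [9]. We measure distances in the residual network of a minimum cost flow. We show that an optimal solution is crossed only a bounded number of times by suitable regions of this kind, at every scale.

Related dependent sets have been studied for bicliques by Cornaz and Fonlupt [3], and for directed cycles by Cornaz, Kerivin, and Mahjoub [4]. For planar subgraphs that need not be induced, the corresponding inequalities are the Kuratowski inequalities of Jünger and Mutzel [7].

Section 2 reduces Theorem 1.1 to Theorem 1.2 and states the results on graph minors that we need. Section 3 proves a structural property of optimal solutions. Section 4 gives the algorithm, and section 5 its polyhedral consequences.

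## 2. Definitions, notation, and preliminary results

### 2.1. Definitions and notation

Graphs are finite, simple, and undirected. Paths may consist of one node, and *disjoint* means node-disjoint. We identify a subgraph with its node set when this causes no confusion. For a function $f$ on the nodes, we write $f(S)=\sum_{v\in S}f(v)$.

A *linkage* is a graph whose components are paths. Its *pattern* is the family of the sets of ends of these paths, and its *order* is the number of paths. A linkage with pattern $\Pi$ is a *$\Pi$-linkage*.

A *model* of a graph $M$ in $H$ assigns disjoint connected *branch sets* of $H$ to the nodes of $M$, so that the branch sets of adjacent nodes are joined by an edge.

### 2.2. The cost of a node set

Let $c(v)$ and $w(e)$ be the prices of Theorem 1.2. By lowering $c(v)$ if necessary, we may assume that $c(v)\le w(e)$ whenever $v$ is an end of $e$.

A *tile* is a single node $v$, with price $c(v)$, or a pair of adjacent nodes $u,v$, with price $w(uv)$. Let $\kappa(S)$ be the minimum price of a partition of $S$ into tiles. This is also the cheapest way to buy all nodes of $S$: given a purchase, assign each node of $S$ to one bought item containing it. In particular, $\kappa$ is monotone and subadditive. It is computed by finding a maximum weight matching in $G[S]$ for the weights $c(u)+c(v)-w(uv)$. Theorem 1.2 asks for a $\Pi$-linkage minimizing $\kappa$.

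**Lemma 2.1.** *Theorem 1.2 implies Theorem 1.1.*

*Proof.* A minor-closed class has finitely many excluded minors [13]. Containing a fixed minor is equivalent to containing a subdivision of one of finitely many graphs. So let $\mathcal G$ be defined by a finite family of forbidden subdivisions.

Delete the isolated nodes of $G$, and let $c(v)$ be the minimum weight of an edge at $v$. Then $\kappa(S)=\min\{w(F):S\subseteq V(F)\}$. It suffices to minimize $\kappa$ over the subdivisions in $G$ of each forbidden graph.

Enumerate the branch nodes, together with the first and last internal nodes of each subdivided edge. Keep the choices that have the required adjacencies. For each choice, the subdivisions correspond to the linkages of one pattern of bounded order, in which the branch nodes are one-node paths. Apply Theorem 1.2 to each pattern. ∎

After scaling, the prices are integers. Replacing each price $p$ by $(|V|+1)p+1$ creates no new optimal solutions, since a partition has at most $|V|$ tiles. From now on, all prices are positive integers.

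### 2.3. Graph minors

We use two known results. The first is the irrelevant vertex theorem of Robertson and Seymour [12], [14]; see also [8].

**Theorem 2.2.** *For every $k$ there is an $r$ with the following property. If a graph has an $r\times r$ grid minor and a $\Pi$-linkage of order $k$, then it has a $\Pi$-linkage that misses some node.*

Call $T\subseteq V(H)$ *$\theta$-linked* if, for every $X\subseteq V(H)$ with $|X|<\theta$, some component of $H-X$ contains more than $2|T|/3$ nodes of $T$. We call it the *major component* of $H-X$.

**Theorem 2.3** (Marx, Seymour, and Wollan [10]). *For every $g$ there is a $\theta\ge g$ with the following property. Let $T$ be $\theta$-linked in $H$, and let $S\subseteq V(H)$ meet the major component of $H-X$ whenever $|X|<\theta$. Then $H$ has a model of the $g\times g$ grid in which every branch set of the first row meets $S$.*

The result in [10] is stated for a tangle of large order and a set of $g$ nodes that is not contained in the small side of any separation of order less than $g$. To obtain the form above, note that the major components define a tangle of order $\theta$, and that $S$ is contained in none of its small sides. Thus $S$ has rank $\theta$ in the matroid of the tangle [11, section 12]. Any $g$ independent nodes of $S$ satisfy the hypothesis of [10].

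## 3. Optimal linkages

Fix a pattern $\Pi$ of order $k$. We first show that the nodes needed by all $\Pi$-linkages can be cut off from any highly connected part of a graph.

**Lemma 3.1.** *There is a number $\theta=\theta(k)$ with the following property. Let $H$ have a $\Pi$-linkage, and let $H'$ be obtained from $H$ by contracting some disjoint connected sets, possibly none. Call a node of $H'$ essential if its preimage meets every $\Pi$-linkage of $H$. If $T$ is $\theta$-linked in $H'$, then there is a set $X$ with $|X|<\theta$ such that the major component of $H'-X$ has no essential node.*

*Proof.* Take $r$ from Theorem 2.2, and put $D=3k+1$. Let $M$ be the complete ordered $D$-ary tree of depth $2r$, with an edge added between any two consecutive nodes of the same depth. Take $\theta$ from Theorem 2.3 for $g=D^{2r}$.

Suppose that no set $X$ as required exists. Theorem 2.3 gives a grid model in $H'$, and hence in $H$, in which every branch set of the first row meets every $\Pi$-linkage. For $j=0,\dots,2r$, merge the branch sets of row $j+1$ in consecutive groups of $D^j$. We obtain a model of $M$ in which each leaf branch set meets every $\Pi$-linkage.

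Among all graphs having a linkage of order $k$ and such a model for its pattern, choose one with the fewest nodes. We again denote the graph and the pattern by $H$ and $\Pi$.

Let $v$ be a node missed by some $\Pi$-linkage. If $v$ is in no branch set, delete it. If it is in a branch set with at least two nodes, contract it into a neighbor in that set. In both cases the linkage survives. Moreover, a linkage of the smaller graph that avoids a leaf branch set lifts to such a linkage of $H$. Both cases therefore contradict minimality. So $\{v\}$ is a branch set, and it is not that of a leaf.

The graph $M$ has an $r\times r$ grid minor, formed by $r$ descending paths from depth $r$ and the paths along the levels. By Theorem 2.2, a $\Pi$-linkage $L$ with the fewest nodes misses some node. Choose such a node $v$ of maximum depth. The branch sets of its $D$ children are contained in $L$, so $v$ has four neighbors on one path of $L$. Rerouting that path through $v$, from the first of these neighbors to the last, adds one node and removes at least two. This contradicts the choice of $L$. ∎

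Assume that $G$ has a $\Pi$-linkage. Number the edges $e_1,\dots,e_m$, and define
$$\lambda(L)=\sum_{e_i\in E(L)}(2^{m+1}+2^i).$$
Let $K$ be the unique $\Pi$-linkage for which $(\kappa(K),\lambda(K))$ is lexicographically minimum. Each path of $K$ is induced, since a shortcut would decrease $\lambda$ without increasing $\kappa$.

Fix a cheapest partition of $V(K)$ into tiles. From now on, *tile* means a tile of this partition. The two nodes of a two-node tile are *partners*. The *mass* $\mu(v)$ of a node of $K$ is the price of its tile. Thus $\mu(v)\ge c(v)$, and $\mu(v)\ge c(u)$ if $u$ is the partner of $v$. The *length* of a path $P$ of $G$ is $c(P)$.

For $\rho>0$, partition each path of $K$ greedily into *$\rho$-segments*. The next segment is the longest initial subpath of mass at most $\rho$, or a single node if that node has mass greater than $\rho$. Two consecutive segments have total mass greater than $\rho$. Let $M_\rho$ contain one node of each $\rho$-segment, called its *mark*.

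The following theorem says that many light subpaths of $K$ cannot all be joined by short paths to the same large set of marks.

**Theorem 3.2.** *Let $\theta$ be as in Lemma 3.1. There is a number $b_0=b_0(k)\ge k$ such that, for every $\rho>0$, the following objects do not exist together:*

(i) *a set $T_0\subseteq M_\rho$ of size $b_0$;*

(ii) *disjoint subpaths $A_1,\dots,A_\theta$ of $K$, each of mass at most $\rho$;*

(iii) *for every $i$ and every $t\in T_0$, a path $Q_{i,t}$ of $G$ from $A_i$ to $t$ of length at most $16\rho$, such that for each fixed $i$ no node lies on more than three of these paths.*

*Proof.* Put
$$n=40\theta^2,\qquad p=\theta(n+1),\qquad a=32p+1,$$
$$C=22\theta^2ap+4a,\qquad b_0=kn(2C+4),$$
and suppose that the objects exist.

Some path $K_1$ of $K$ contains at least $n(2C+4)$ nodes of $T_0$. A *cell* is a nonempty intersection of a tile with $K_1$. Since $K_1$ is induced, a cell is one node or two consecutive nodes. Partition $K_1$ into $n$ subpaths, called *units*, each of which is a union of cells and contains at least $2C+2$ nodes of $T_0$. Each unit contains $2C$ consecutive segments, so its mass exceeds $C\rho$. Let $T$ consist of one node of $T_0$ from each unit.

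Let $Y$ be the union of the $p$ paths $A_i$ and $Q_{i,t}$ with $t\in T$. Then $c(Y)\le16p\rho$. A set $X$ of fewer than $\theta$ nodes misses some $A_i$, and it meets fewer than $3\theta$ of the corresponding paths $Q_{i,t}$. Hence, in every graph containing $Y$,

$$T\text{ is }\theta\text{-linked, and each major component misses at most }3\theta\text{ nodes of }T.\tag{1}$$

Let $L$ be a $\Pi$-linkage with $V(L)\subseteq V(K)\cup V(Y)$. We say that $L$ *saves* a tile, and the nodes of that tile, if $L$ avoids all nodes of the tile that lie outside $Y$.

**Claim 1.** *The nodes saved by $L$ have total mass less than $a\rho$.*

*Proof.* The nodes of $L$ lie in $Y$ or in unsaved tiles. Since $\kappa(L)\ge\kappa(K)$, the saved tiles have total price at most $c(Y)\le 16p\rho$. The mass of a tile is at most twice its price. ∎

We will find a linkage that contradicts Claim 1. The first step removes the partners that lie on other paths of $K$.

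Let $Z$ be the set of partners of nodes of $K_1$ that lie outside $K_1\cup Y$. Let $H_0$ consist of $K\cup Y$ and the edges joining the nodes of $Z$ to their partners. Choose a maximal set $Z'\subseteq Z$ such that $H_1=H_0-Z'$ has a $\Pi$-linkage. Call a unit *clean* if none of its nodes has a partner in $Z\setminus Z'$.

**Claim 2.** *All but at most $5\theta$ units are clean.*

*Proof.* Every node of $Z\setminus Z'$ is essential in $H_1$. By (1) and Lemma 3.1, there is a set $X$ with $|X|<\theta$ such that the major component of $H_1-X$ misses $Z\setminus Z'$. This component contains all but at most $4\theta$ units entirely. If it contains a unit that is not clean, then $X$ contains a partner of a node of that unit. This happens for at most $\theta$ units. ∎

The tile of a cell in a clean unit is contained in the union of that cell, $Y$, and $Z'$. So a $\Pi$-linkage of $H_1$ saves the cell whenever it avoids the part of the cell outside $Y$.

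Call a set of nodes *dense* if, for some $i$, it meets more than $6\theta$ of the paths $Q_{i,t}$, $t\in T$. Partition each clean unit greedily into shortest dense subpaths that are unions of cells, followed possibly by a remainder that is not dense. Call all these subpaths *pieces*, and call the dense ones *rows*. For each $i$, a piece meets at most $6\theta+6$ of the paths $Q_{i,t}$.

**Claim 3.** *In some clean unit, every piece has mass less than $a\rho$.*

*Proof.* Suppose not. Each $A_i$ meets at most two units. So at least $n-7\theta$ clean units miss all the $A_i$. In each of them, contract a piece of mass at least $a\rho$. Let $H'$ be the graph obtained from $H_1$ in this way. The nodes of $T$ have distinct images in $H'$.

Let $X\subseteq V(H')$ with $|X|<\theta$. Its preimage misses some $A_i$ and meets at most $\theta(6\theta+6)\le12\theta^2$ of the corresponding paths $Q_{i,t}$. Thus the image of $T$ is $\theta$-linked. Since $n-7\theta-12\theta^2-\theta>0$, the major component contains the whole image of one of the selected units, and hence a contracted piece.

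By Lemma 3.1, some contracted piece is not essential. A $\Pi$-linkage of $H_1$ avoiding this piece saves all its nodes, contrary to Claim 1. ∎

Fix a unit $U$ as in Claim 3. A *tooth* is a component of $U-V(Y)$ that lies between two nodes of $Y$ on $U$. Its *anchor* is the node of $Y$ preceding it. Its *load* is the total mass of the cells that meet it. A cell meets at most one tooth.

The nodes of a tooth have degree two in $H_1$ and are not ends of paths of $K$. So a $\Pi$-linkage of $H_1$ that meets a tooth contains it. Also, every row meets $Y$. Hence the teeth anchored in one row lie in that row and the next, and their total load is less than $2a\rho$.

The cells of $U$ contained in $Y$ are saved by every $\Pi$-linkage of $H_1$, so their mass is less than $a\rho$. Every other cell that meets no tooth lies in the first row, the last row, or the remainder. The total load of the teeth is therefore at least $(C-4a)\rho=22\theta^2ap\rho$.

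One of the $p$ paths forming $Y$ thus contains the anchors of teeth of total load at least $22\theta^2a\rho$. Each anchor carries less than $2a\rho$. We can therefore cut this path into disjoint subpaths $B_1,\dots,B_{2\theta}$, each carrying load at least $9\theta a\rho$. Each $B_j$ has anchors in more than $2\theta$ rows. Choose distinct rows $W_1,\dots,W_{2\theta}$ such that $W_j$ meets $B_j$.

Call a tooth *protected* if it meets some $W_j$. A tooth meeting $W_j$ lies in $W_j$ and its two neighboring rows. So the protected teeth have total load at most $6\theta a\rho$. Delete from $H_1$ a maximal family of unprotected teeth subject to keeping a $\Pi$-linkage, and call the resulting graph $H_2$. It contains $Y$ and all the $W_j$. Every node of a remaining unprotected tooth is essential in $H_2$.

Apply Lemma 3.1 to $H_2$, and let $X$ be the set obtained. There is a $j$ such that $B_j\cup W_j$ misses $X$. Since $W_j$ is dense, (1) shows that it meets a path $Q_{i,t}$ that misses $X$ and ends in the major component. Hence $B_j$ lies in the major component.

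Consequently, each remaining unprotected tooth anchored in $B_j$ has its first node in $X$. These teeth have total load at most $2\theta a\rho$. The deleted teeth therefore have total load at least
$$(9-6-2)\theta a\rho\ge a\rho .$$
Every $\Pi$-linkage of $H_2$ saves all cells meeting them. This contradicts Claim 1. ∎

## 4. Finding a minimum dependent set

We keep the notation of section 3 and put
$$b=55b_0,\qquad d=81b,\qquad q=d+50b+2^{b+1}\theta .$$
These numbers depend only on $k$.

### 4.1. Regions

For any $S,T\subseteq V$ with $|S|=|T|<b$, compute one family $P(S,T)$ of $|S|$ disjoint paths from $S$ to $T$ of minimum total length, if one exists. This is a minimum cost flow problem [15]. The residual digraph of $P=P(S,T)$ has two nodes $v^-,v^+$ for each $v\in V$, and the following arcs:

- $u^+v^-$ and $v^+u^-$, of cost 0, for each edge $uv$;
- $v^-v^+$, of cost $c(v)$, for each node $v$ outside $P$;
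- $v^+v^-$, of cost $-c(v)$, for each node $v$ of $P$;
- $v^-u^+$, of cost 0, for each edge traversed by $P$ from $u$ to $v$.

It has no negative circuit. For $J\subseteq V$ with $|J|\le b$, let $\varphi$ denote the distance from $\{v^-:v\in J\}$ in this digraph. A *region* is a set of the form
$$\{v\in V:\varphi(v^+)\le\tau\}$$
for some $S,T,J$ and some real $\tau$. There are $|V|^{O(b)}$ regions, and they can be listed in polynomial time without knowing $K$.

For a region $R$, let $K[R]$ be the subgraph of $K$ induced by its nodes in $R$. Let $N(R)$ be the set of nodes of $K[R]$ that have a partner outside $R$.

**Lemma 4.1.** *Among the linkages $L$ of $G[R]$ with the pattern of $K[R]$, the linkage $K[R]$ is the unique lexicographic minimizer of $\bigl(\kappa(V(L)\setminus N(R)),\lambda(L)\bigr)$.*

*Proof.* Replacing $K[R]$ by $L$ in $K$ gives a $\Pi$-linkage $K'$. Its nodes lie in $V(L)\setminus N(R)$ or in tiles that are not contained in $R$. The tiles contained in $R$ partition $V(K[R])\setminus N(R)$. Hence
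$$\kappa(K')\le\kappa(K)-\kappa\bigl(V(K[R])\setminus N(R)\bigr)+\kappa\bigl(V(L)\setminus N(R)\bigr).$$
Since $\lambda$ is additive and distinguishes edge sets, the assertion follows from the choice of $K$. ∎

Call a subpath $A$ of $K$ *$\rho$-good* if $\mu(A)\le\rho$ and $G$ does not contain $b$ disjoint paths from $A$ to $M_\rho$, each of length at most $10\rho$. Subpaths of a good path are good. A single node of mass at most $\rho$ is $\rho$-good.

**Lemma 4.2.** *For every $\rho$-good path $A$ there is a region $R$ such that*

(i) *fewer than $b$ nodes of $A$ lie outside $R$;*

(ii) *$K[R]$ has order at most $d$, and $|N(R)|\le d$;*

(iii) *the nodes of $K[R]$ can be partitioned into at most $q$ subpaths of $K$, each of which is a single node or is $(\rho/2)$-good.*

*Proof.* Choose a family $P$ of disjoint paths from $A$ to $M_\rho$, possibly empty, that minimizes
$$\sum_{Q\in P}\bigl(c(Q)-10\rho\bigr).$$
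Every path of an optimal family has length at most $10\rho$ and meets $A$ only in its first node. As $A$ is good, $P$ has fewer than $b$ paths. If $S$ and $T$ are its sets of first and last nodes, we may take $P=P(S,T)$.

Let $J$ consist of the first node of each component of $A-S$, and define $\varphi$ as above. These components avoid $P$, so
$$\varphi(v^+)\le\rho\qquad(v\in A\setminus S).\tag{2}$$
A residual path of cost less than $10\rho$ from some $v^-$ with $v\in A$ to some $t^+$ with $t\in M_\rho$ would give an improving augmentation of $P$. Hence
$$\varphi(t^+)\ge10\rho\qquad(t\in M_\rho).\tag{3}$$

Let $\psi$ be $\varphi$ truncated to the interval $[0,10\rho]$, and put $h(v)=\psi(v^+)$. Put $\pi(v)=\psi(v^+)-\psi(v^-)$ for nodes of $P$, and $\pi(v)=0$ for other nodes. The reversed arcs show that $\psi$ is nondecreasing along each path of $P$. Therefore
$$\pi\ge0,\qquad \pi(Q)\le10\rho\quad(Q\in P).\tag{4}$$
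The forward arcs give
$$h(v)\le h(u)+c(v)+\pi(v)\qquad(uv\in E).\tag{5}$$

Call a $\rho$-segment *low* if it has a node with $h\le8\rho$. By (3), that node is not its mark. Thus the segment has at least two nodes, and its mass is at most $\rho$. Applying (5) along the segment up to its mark shows that its $\pi$-value is at least $\rho$. By (4), there are at most $10b$ low segments.

Choose $\tau$ uniformly in $[\rho,2\rho]$, and let $R=\{v:h(v)\le\tau\}$. This is a region, and it satisfies (i) by (2). All nodes of $K[R]$ lie in low segments.

We count the pairs $(u,v)$ with $u\in R$ and $v\notin R$ such that $u,v$ are adjacent in $K$ or are partners. By (5), a given pair is counted with probability at most $(c(v)+\pi(v))/\rho$. There are three kinds of pairs.

- Pairs adjacent in the same low segment contribute at most $2(10b+10b)=40b$ in expectation.
- Pairs of partners contribute at most $10b+10b=20b$ in expectation, since $c(v)\le\mu(u)$.
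- At most $20b$ pairs come from edges of $K$ leaving a low segment.

Fix $\tau$ so that there are at most $80b$ pairs. Then $|N(R)|\le80b$, and $K[R]$ has order at most $80b+k\le d$. This proves (ii).

For (iii), note that a $\rho$-segment meets at most five $(\rho/2)$-segments, since otherwise it would contain four consecutive ones. Call a subpath of $K[R]$ *bad* if it has mass at most $\rho/2$ but is not $(\rho/2)$-good.

**Claim.** *There are fewer than $2^b\theta$ pairwise disjoint bad paths.*

*Proof.* Let $A'$ be bad. There are $b$ disjoint paths of length at most $5\rho$ from $A'$ to $M_{\rho/2}$. Choose $b/5$ of them that end in distinct $\rho$-segments. In the union of each chosen path with that segment, take a path from $A'$ to the mark of the segment in $M_\rho$.

We obtain a family $\mathcal Q$ of $b/5$ paths of length at most $6\rho$, and no node lies on more than two of them. Each starts at a node with $h\le2\rho$ and ends at a node with $h=10\rho$. By (5), each has $\pi$-value at least $2\rho$.

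Take a maximal matching between $\mathcal Q$ and $P$, where two paths may be matched if they meet. Let $s$ be its size. The unmatched paths of $\mathcal Q$ meet only matched paths of $P$. By (4),
$$2\rho\,(b/5-s)\le2\cdot10\rho\, s,$$
and so $s\ge b/55=b_0$.

The union of a matched pair contains a path of length at most $16\rho$ from $A'$ to the last node of its path of $P$. No node lies on more than three of the paths obtained in this way. Thus $A'$ is joined, as in Theorem 3.2(iii), to some set of $b_0$ nodes of $T$. Among $2^b\theta$ disjoint bad paths, $\theta$ would be joined to the same set. This contradicts Theorem 3.2. ∎

Cut $K[R]$ at the boundaries of the $(\rho/2)$-segments. This gives at most $d+50b$ paths, each of which is a single node or has mass at most $\rho/2$. Partition each path of the latter kind greedily into longest $(\rho/2)$-good subpaths. Two consecutive parts together form a bad path. By the claim, the total number of parts is at most $d+50b+2^{b+1}\theta=q$. This proves (iii). ∎

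### 4.2. The algorithm

A *state* is a triple $(R,\Pi',N)$, where $R$ is a region, $\Pi'$ is a pattern of order at most $d$, and $N$ is a set of at most $d$ nodes. There are $|V|^{O(b)}$ states. We construct families $\mathcal P_\rho$ of paths for $\rho=\frac12,1,2,4,\dots,\rho^*$, where $\rho^*$ is the first power of two that is at least $2c(V)$.

1. Let $\mathcal P_{1/2}$ consist of all paths with at most one edge.
2. Given $\mathcal P_{\rho/2}$, treat each state $(R,\Pi',N)$ as follows. List the unions of at most $(3b+1)q$ members of $\mathcal P_{\rho/2}$ that are $\Pi'$-linkages of $G[R]$. If there are any, keep the linkage $L$ that minimizes $(\kappa(V(L)\setminus N),\lambda(L))$. Let $\mathcal P_\rho$ consist of $\mathcal P_{1/2}$ and all subpaths of the linkages kept.
3. Among the $\Pi$-linkages that are unions of at most $3bk$ members of $\mathcal P_{\rho^*}$, return one that minimizes $\kappa$. If there is none, report that $G$ has no $\Pi$-linkage.

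**Lemma 4.3.** *For each value of $\rho$ used by the algorithm, every $\rho$-good path is a union of at most $3b$ members of $\mathcal P_\rho$.*

*Proof.* All masses are at least 1, so there are no $\frac12$-good paths. Let $\rho\ge1$, assume the assertion for $\rho/2$, and let $A$ be $\rho$-good. Take $R$ from Lemma 4.2.

By part (iii) and induction, $K[R]$ is a union of at most $(3b+1)q$ members of $\mathcal P_{\rho/2}$, counting the edges between consecutive parts. By part (ii), the region $R$, the pattern of $K[R]$, and the set $N(R)$ form a state. By Lemma 4.1, the linkage kept for that state is $K[R]$.

By part (i), $A$ is a union of at most $b$ subpaths of $K[R]$ and at most $2b$ paths with at most one edge. All of these belong to $\mathcal P_\rho$. ∎

*Proof of Theorems 1.1 and 1.2.* We have $\mu(K)\le2\kappa(K)\le\rho^*$. So each path of $K$ is a single $\rho^*$-segment, and $|M_{\rho^*}|=k<b$. Each path of $K$ is therefore $\rho^*$-good. By Lemma 4.3, $K$ is among the candidates in step 3, and the algorithm returns an optimal linkage.

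Only one linkage is kept per state. Hence $|\mathcal P_\rho|\le|V|^{O(b)}$, independently of $\rho$. Each round examines $|V|^{O(b^2q)}$ candidates and solves one matching problem for each. The number of rounds is $O(\log c(V))$, which is polynomial in the input size. This proves Theorem 1.2, and Theorem 1.1 follows from Lemma 2.1. ∎

## 5. Polyhedral consequences and concluding remarks

Let $P_{\mathcal G}(G)$ be the polytope defined by
$$0\le x(e)\le1\qquad(e\in E),\tag{6}$$
$$x(F)\le|F|-1\qquad(F\subseteq E\text{ dependent}).\tag{7}$$
Its integer points are the incidence vectors of the edge sets contained in an induced subgraph from $\mathcal G$. For nonnegative weights, maximizing over these points solves the maximum induced $\mathcal G$-subgraph problem.

**Corollary 5.1.** *For every fixed class $\mathcal G$ as in Theorem 1.1, inequalities (7) can be separated in polynomial time over the cube (6), and linear functions can be optimized over $P_{\mathcal G}(G)$ in polynomial time.*

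*Proof.* A rational point $x$ satisfying (6) violates (7) exactly when some dependent set has weight less than 1 for the nonnegative weights $1-x(e)$. Theorem 1.1 decides this and finds such a set. Optimization follows by the ellipsoid method [6]. ∎

These inequalities do not follow from the usual formulation with node variables. That formulation has constraints $x(uv)\le y(u)\le1$ for each end $u$ of each edge, and $y(W)\le|W|-1$ whenever $G[W]\notin\mathcal G$. For planarity and the Möbius ladder with $m$ rungs, it allows all variables to equal $1-1/(2m)$. The rung variables then sum to $m-\frac12$, whereas (7) bounds their sum by $m-1$.

Our proof uses the adjacency of partners both to reroute linkages and to bound $N(R)$. This assumption cannot be removed unless P = NP.

**Proposition 5.2.** *If prices may also be given to pairs of nonadjacent nodes, the problem of Theorem 1.2 is NP-hard for $k=1$.*

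*Proof.* Take a 3-SAT instance with $m$ clauses. For each variable, form a gadget consisting of two parallel paths with $m$ internal nodes each, one for each of its literals. For each clause, form a gadget consisting of parallel paths with one internal node each, one for each literal of the clause. Join all gadgets in series between nodes $s$ and $t$. All $s$-$t$ paths have the same number $\nu$ of nodes.

Give each node price 1 and each edge price 2. Pair the node of literal $\ell$ in clause $j$ with the $j$th internal node of the variable path of $\ell$, and give this pair price 1. The pairs are disjoint, so the cost of an $s$-$t$ path is $\nu$ minus the number of pairs it contains. A path of cost $\nu-m$ exists if and only if the formula is satisfiable. ∎

The degree of our polynomial depends on $k$ and is very large. Some dependence on $k$ is to be expected, since min-sum disjoint paths is W[1]-hard with this parameter [16]. A separation algorithm of small degree for planar graphs would be useful in practice. We also leave open whether Theorem 1.1 extends to classes defined by excluded odd minors, which would include both the classes treated here and the bipartite case of [5].

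## REFERENCES

[1] M. Bentert, A. Nichterlein, M. Renken, and P. Zschoche, *Using a geometric lens to find $k$-disjoint shortest paths*, SIAM J. Discrete Math., 37 (2023), pp. 1674–1703.

[2] A. Björklund and T. Husfeldt, *Shortest two disjoint paths in polynomial time*, SIAM J. Comput., 48 (2019), pp. 1698–1710.

[3] D. Cornaz and J. Fonlupt, *Chromatic characterization of biclique covers*, Discrete Math., 306 (2006), pp. 495–507.

[4] D. Cornaz, H. Kerivin, and A. R. Mahjoub, *Minimal arc-sets spanning dicycles*, Discrete Appl. Math., 240 (2018).

[5] D. Cornaz and A. R. Mahjoub, *The maximum induced bipartite subgraph problem with edge weights*, SIAM J. Discrete Math., 21 (2007), pp. 662–675.

[6] M. Grötschel, L. Lovász, and A. Schrijver, *The ellipsoid method and its consequences in combinatorial optimization*, Combinatorica, 1 (1981), pp. 169–197.

[7] M. Jünger and P. Mutzel, *Maximum planar subgraphs and nice embeddings: Practical layout tools*, Algorithmica, 16 (1996), pp. 33–59.

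[8] K. Kawarabayashi and P. Wollan, *A shorter proof of the graph minor algorithm: The unique linkage theorem*, in Proceedings of STOC 2010, pp. 687–694.

[9] W. Lochet, *A polynomial time algorithm for the $k$-disjoint shortest paths problem*, in Proceedings of SODA 2021, pp. 169–178.

[10] D. Marx, P. Seymour, and P. Wollan, *Rooted grid minors*, J. Combin. Theory Ser. B, 122 (2017), pp. 428–437.

[11] N. Robertson and P. D. Seymour, *Graph minors. X. Obstructions to tree-decomposition*, J. Combin. Theory Ser. B, 52 (1991), pp. 153–190.

[12] N. Robertson and P. D. Seymour, *Graph minors. XIII. The disjoint paths problem*, J. Combin. Theory Ser. B, 63 (1995), pp. 65–110.

[13] N. Robertson and P. D. Seymour, *Graph minors. XX. Wagner's conjecture*, J. Combin. Theory Ser. B, 92 (2004), pp. 325–357.

[14] N. Robertson and P. D. Seymour, *Graph minors. XXII. Irrelevant vertices in linkage problems*, J. Combin. Theory Ser. B, 102 (2012), pp. 530–563.

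[15] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, Berlin, 2003.

[16] J. Zhao and M. Xiao, *Algorithms for minimum-sum disjoint paths in undirected graphs*, preprint, arXiv:2612.20867, 2026.
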